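# How much does the order of the responses matter for the multi-response Azadkia–Chatterjee correlation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari and Fuchs extended Azadkia and Chatterjee's rank correlation to $q$ responses by a chain rule. Their measure $T$ depends on the order of the responses, and its symmetric version $\overline T$ averages over all $q!$ orders. We ask how much the order matters and what the average retains. For every distribution with non-redundant responses, $T$ is determined up to mean error $\varepsilon$ by the positions of $e^{O(1/\varepsilon)}$ key responses, however large $q$ is. This number is optimal. Log-concave, conditionally increasing and normal models have no key responses for large $q$, so almost every order gives nearly $\overline T$. For the same reason, $\overline T$ tends to zero in these models when the number $p$ of predictors is fixed. In normal models we determine the worst-case rates up to logarithmic factors: $q^{-1/2}$ for the effect of the order, and $(p/q)^{3/4}$ for $\overline T$. In one fixed order, by contrast, $T$ can stay arbitrarily close to $1$.

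*Keywords:* chain rule, conditional dependence, junta theorem, measure of predictability, random permutation

## 1 Introduction

A measure of predictability assigns to responses $\mathbf Y=(Y_1,\dots,Y_q)$ and predictors $\mathbf X=(X_1,\dots,X_p)$ a number in $[0,1]$. It vanishes exactly under independence and equals $1$ exactly when $\mathbf Y$ is a function of $\mathbf X$. For one response, the standard example [4, 9, 11] is
$$
\xi(Y,\mathbf X)=\frac{\int \operatorname{Var}(P(Y\ge y\mid \mathbf X))\,dP^Y(y)}{\int \operatorname{Var}(1_{\{Y\ge y\}})\,dP^Y(y)},\qquad \xi(Y,\emptyset)=0 .
$$
It cannot decrease when predictors are added.

Ansari and Fuchs [2] extend $\xi$ by predicting the responses one after another. For a permutation $\sigma$, put
$$
H_\sigma(\mathbf X)=\sum_{i=1}^q\big[1-\xi\big(Y_{\sigma_i},(\mathbf X,Y_{\sigma_1},\dots,Y_{\sigma_{i-1}})\big)\big].
$$
Their measure in the order $\sigma$, and its permutation invariant version, are
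$$
T_\sigma=1-\frac{H_\sigma(\mathbf X)}{H_\sigma(\emptyset)},\qquad \overline T=\frac1{q!}\sum_\sigma T_\sigma .
$$

If $1-\xi$ were a conditional entropy, the order would be irrelevant. In [2], the $T_\sigma$ are shown to coincide under exchangeability assumptions, and averaging over cyclic shifts is suggested on the basis of simulations. A data example there also suggests that additional responses tend to lower $T$, although no such inequality holds in general. This raises two questions. How much does $T_\sigma$ depend on $\sigma$? And how large can $\overline T$ be when there are many responses?

Both answers are governed by the amount that one variable can contribute to a randomly ordered chain. From now on $\sigma$ is uniformly distributed, and $\mathbb E$ denotes the average over $\sigma$. Put
$$
\overline H(\mathbf X)=\mathbb E H_\sigma(\mathbf X),\qquad D=\overline H(\emptyset)\in[1,q].
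$$
We call $D$ the *effective number of responses*. The responses are *$h$-non-redundant* if $H_\sigma(\emptyset)\ge hq$ for all $\sigma$. This holds, for instance, if $\xi(Y_j,(Y_l)_{l\ne j})\le 1-h$ for every $j$. Our results are as follows.

1. For arbitrary distributions with non-redundant responses, only the positions of boundedly many responses matter (Theorem 2.1). The bound is optimal (Proposition 2.3).

2. In large nonparametric classes, the order asymptotically does not matter, and $\overline T\to0$ for fixed $p$ and $h$ (Theorem 3.1).

3. For every normal distribution, $\mathbb E|T_\sigma-\overline T|$ is at most $D^{-1/2}$ and $\overline T$ is at most $(p/D)^{3/4}$, up to powers of $\log q$ (Theorem 3.2). Both exponents are sharp (Theorem 3.3).

Throughout, $q\ge2$ and the responses are non-degenerate. We write $\mathbf Y_S=(Y_j)_{j\in S}$. The letters $C,c$ denote positive universal constants that may change from line to line. All results concern population values.

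## 2 Dependence of $T$ on the Order

Define the *influence* of the response $Y_l$ by
$$
G_l(\mathbf X)=\overline H(\mathbf X)-\overline H((\mathbf X,Y_l))\ge0 .
$$
It is the mean gain from knowing $Y_l$ in advance. For $\delta\in(0,1)$, the set of *key responses* is
$$
J_\delta=\{l: G_l(\emptyset)+G_l(\mathbf X)>\delta D\}.
$$

**Theorem 2.1 (Only key responses matter).** *For every $(\mathbf X,\mathbf Y)$ and $\delta\in(0,1)$ we have $|J_\delta|\le 2q/(\delta D)$, and the following hold.*

*(i) If $J_\delta$ is empty, then*
$$
\mathbb E|T_\sigma-\overline T|\le C\,\frac{\log(eq/D)}{\log(1/\delta)} .
$$

*(ii) If the responses are $h$-non-redundant, there is a function $g$ of the positions $(\sigma^{-1}(l))_{l\in J_\delta}$ such that*
$$
\mathbb E|T_\sigma-g|\le \frac{C}{h\log(1/\delta)} .
$$
*In particular, for $\varepsilon\in(0,1)$, the positions of at most $e^{C/(h\varepsilon)}$ responses determine $T_\sigma$ up to mean error $\varepsilon$.*

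**Remark 2.2.** Conversely, every $l$ satisfies
$$
\mathbb E|H_\sigma(\mathbf X)-\overline H(\mathbf X)|\ge \frac{G_l(\mathbf X)^2}{8q}-\sqrt q . \tag{1}
$$
Consider a sequence of models with $q\to\infty$ and $D/q$ bounded below. By (1) and (7) below, $H_\sigma(\mathbf X)/q$ and $H_\sigma(\emptyset)/q$ both concentrate around their means if and only if each $J_\delta$ is eventually empty.

Neither the logarithmic rate in $\delta$ nor the exponential number of responses can be improved.

**Proposition 2.3 (Sharpness).** *For every integer $b\ge6$ there is a model with one predictor and $\frac13$-non-redundant responses such that $J_{2^{-b}}$ is empty, while*
$$
\mathbb E|T_\sigma-g|\ge c/b
$$
*for every function $g$ of the positions of at most $2^{b-1}$ given responses.*

## 3 Models with Many Responses

### 3.1 Log-Concave and Conditionally Monotone Distributions

In Proposition 2.3, one real number encodes many responses in its digits. Standard shape constraints rule this out. We consider two conditions on $(\mathbf X,\mathbf Y)$.

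- **(L)** The vector has a log-concave density, possibly after strictly increasing transformations of its components.
- **(M)** The margins are continuous. For any two components $Z,Z'$ and any subvector $\mathbf W$ of the others, the functions $z\mapsto P(Z'\ge y\mid \mathbf W=\mathbf w,Z=z)$ have total variation at most $2$, for some version of the conditional distribution.

Condition (M) holds if these functions change direction at most once. It covers conditionally increasing distributions with continuous margins, as well as normal and Student-$t$ copulas.

**Theorem 3.1 (Concentration and dilution).** *Under (L) or (M), the influences $G_l(\emptyset)$ and $G_l(\mathbf X)$ are at most $Cq^{2/3}(\log q)^{1/3}$. If, in addition, the responses are $h$-non-redundant, then*
$$
\mathbb E|T_\sigma-\overline T|\le\frac{C}{h\log q}
\qquad\text{and}\qquad
\overline T\le \frac{Cp}{h}\Big(\frac{\log q}{q}\Big)^{1/3}.
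$$

### 3.2 Sharp Rates for the Multivariate Normal Distribution

The next result needs no assumption on the covariance matrix, which may be singular. By invariance of $\xi$, it applies to all normal copulas with continuous margins.

**Theorem 3.2 (Upper bounds).** *If $(\mathbf X,\mathbf Y)$ is multivariate normal, then*
$$
\mathbb E|T_\sigma-\overline T|\le C\Big(\frac{\log^3q}{D}\Big)^{1/2}
\qquad\text{and}\qquad
\overline T\le C\Big(\frac{p\log^3q}{D}\Big)^{3/4}.
$$

Counting dimensions would suggest the exponent $1$ in the second bound. In fact, one normal predictor can explain the equivalent of about $q^{1/4}$ randomly ordered responses.

**Theorem 3.3 (Lower bounds).**

*(i) For every even $q$ there is a normal model with $D=q$ and $\mathbb E|T_\sigma-\overline T|\ge cq^{-1/2}$.*

*(ii) For all $1\le p\le q/2$ there is a normal model with $\frac12$-non-redundant responses and*
$$
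\overline T\ge c\,\frac{(p/q)^{3/4}}{\log^{3/2}(q/p)} .
$$

These results rest on the closed form in [2, Proposition 2.7]. For jointly normal variables, it can be written as
$$
1-\xi(Y,\mathbf W)=\psi(d),\qquad \psi(d)=\frac6\pi\arcsin\frac d2,\qquad d^2=\frac{\operatorname{Var}(Y\mid \mathbf W)}{\operatorname{Var}(Y)} . \tag{2}
$$
On $[0,1]$ we have $0.95\le\psi'\le1.11$, $\psi(d)\le d$ and $\psi(1)=1$.

**Example 3.4 (Fixed and cyclic orders).** Let $\zeta_0,\dots,\zeta_q$ be independent standard normal, let $0<\varepsilon\le1/10$, and put
$$
X=\zeta_0,\qquad Y_j=\zeta_{j-1}+\varepsilon\zeta_j .
$$
We have $\|\sum_j a_jY_j\|_{L^2}\ge(1-\varepsilon)\|a\|$ for all $a$. By (2), every summand of every $H_\sigma(\emptyset)$ is therefore at least $1-2\varepsilon$. So $\overline T\to0$ as $q\to\infty$, by Theorem 3.2.

However, $(X,Y_1,\dots,Y_{j-1})$ determines $\zeta_{j-1}$. Whenever $Y_1,\dots,Y_{j-1}$ all precede $Y_j$, the predictor thus lowers the summand of $Y_j$ by at least $1-3\varepsilon$. Hence $T\ge1-3\varepsilon$ in the natural order, and the average over the cyclic shifts is at least $(1-3\varepsilon)/2$. The cyclic average of [2, Remark 3.2] is a valid measure of predictability, but it need not approximate $\overline T$.

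### 3.3 Comparison with Earlier Work

The multi-response coefficients in [14, 15] do not use an order. Recent work on limit theory and efficiency [10, 13] concerns sampling error in fixed dimension. We know of no earlier bounds on $T_\sigma-\overline T$ beyond the special cases in [2], and of no bounds on $\overline T$ that are uniform over a model class as $q$ grows. For equicorrelated normal vectors, the decay of $T$ can be read off from the formulas in the supplement of [2].

Several ideas are borrowed. The first step in the proof of Theorem 2.1 is Friedgut's argument for his junta theorem [12]; see [3] for a version on the solid cube. The criterion in Remark 2.2 parallels Kalai's description of sharp thresholds through Shapley values [16]. Proposition 2.3 uses the tribes of Ben-Or and Linial [6]. The telescoping in Theorem 3.1 is that of the pinning lemma [17, 19]. Step 1 for Theorem 3.2 is a standard Nyström estimate [1, 5]. The model in Theorem 3.3(ii) is assembled from linear threshold secret sharing schemes [7].

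## 4 Proofs from Section 2

Let $t_1,\dots,t_q$ be independent standard exponential times, let $\sigma$ list the responses by increasing time, and put $S_s=\{j:t_j\le s\}$. For a set function $F$, write $\nabla_lF(S)=F(S)-F(S\cup\{l\})$. Each missing index arrives at rate one, so
$$
-\frac d{ds}\mathbb EF(S_s)=\sum_l\mathbb E\nabla_lF(S_s). \tag{3}
$$
Fix a predictor vector $\mathbf X$, possibly empty, and define
$$
u_j(S)=1-\xi(Y_j,(\mathbf X,\mathbf Y_S)),\quad U=\sum_ju_j,\quad m(s)=\mathbb EU(S_s),\quad \widehat H=\int_0^\infty U(S_s)\,ds .
$$
Each $u_j$ is nonincreasing, takes values in $[0,1]$, and vanishes when $j\in S$.

**Lemma 4.1.**

*(a) $\int_0^\infty m(s)\,ds=\overline H(\mathbf X)\le D$ and $\mathbb E(H_\sigma(\mathbf X)-\widehat H)^2\le D$.*

*(b) The function $e^sm(s)$ is nonincreasing and at most $q$.*

*(c) $G_l(\mathbf X)=\int_0^\infty\mathbb E\nabla_lU(S_s)\,ds$. Moreover $\sum_lG_l(\mathbf X)\le q$, with equality for $\mathbf X=\emptyset$.*

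*Proof.* The difference $H_\sigma(\mathbf X)-\widehat H$ is the sum of the integrals of $u_j(S_{s-})$ against the orthogonal martingales $1_{\{t_j\le s\}}-s\wedge t_j$. It has mean zero and second moment $\mathbb E\int\sum_ju_j(S_s)^2ds\le\int m$. This gives (a).

Part (b) follows from $e^sm(s)=\sum_j\mathbb Eu_j(S_s\setminus\{j\})$.

For (c), apply (a) to $\mathbf X$ and to $(\mathbf X,Y_l)$. By (3), the influences sum to $m(0)$. ∎

For $0\le x'\le x$ and $x,y>0$, we have
$$
\Big|\frac{x'}x-\frac{y'}y\Big|\le\frac{|x-y|+|x'-y'|}{y}. \tag{4}
$$
Consequently,
$$
\mathbb E|T_\sigma-\overline T|\le\frac2D\Big(\mathbb E|H_\sigma(\emptyset)-D|+\mathbb E|H_\sigma(\mathbf X)-\overline H(\mathbf X)|\Big). \tag{5}
$$

*Proof of Theorem 2.1.* The bound on the size of $J=J_\delta$ follows from Lemma 4.1(c).

**Step 1: Approximation of the level sets.** For $s>0$ and $0<a<q$, let $f=f_{s,a}=1_{\{U(S_s)>a\}}$. This is a Boolean function of the independent bits $1_{\{t_l\le s\}}$, which have variance $\lambda=e^{-s}(1-e^{-s})$. Let $I_l$ be the probability that flipping bit $l$ changes $f$. In the orthonormal product basis,
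$$
w_l:=\lambda I_l=\sum_{B\ni l}\hat f(B)^2,\qquad w:=\sum_lw_l=\sum_B|B|\hat f(B)^2 .
$$

Hypercontractivity [18, Theorem 10.21] gives $\|g\|_4^2\le(3/\sqrt\lambda)^k\|g\|_2^2$ for $g$ of degree at most $k$. By duality, the part of degree at most $k$ of an arbitrary $g$ has squared norm at most $(3/\sqrt\lambda)^k\|g\|_{4/3}^2$. The difference of $f$ in bit $l$ takes values in $\{0,\pm1\}$ and has coefficients $\hat f(B\cup\{l\})/\sqrt\lambda$. Therefore
$$
\sum_{B\ni l,\ |B|\le k}\hat f(B)^2\le\lambda(3/\sqrt\lambda)^{k-1}I_l^{3/2}\le(3/\sqrt\lambda)^kw_l^{3/2}.
$$

Put $\eta=\sqrt\delta$ and $K=\{l:w_l>\eta\}$. Let $f^*$ be the conditional expectation of $f$ given the bits in $K$. Choose the real number $k>0$ with $(3/\sqrt\lambda)^k=\eta^{-1/4}$. Splitting at degree $k$ gives
$$
\mathbb E|f-f^*|=2\sum_{B\not\subseteq K}\hat f(B)^2\le\frac{2w}k+2\eta^{1/4}w\le C\,\frac{w\log(3/\sqrt\lambda)}{\log(1/\delta)} . \tag{6}
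$$

**Step 2: Integration over levels and times.** Monotonicity of $U$ gives $\int w_l\,da=(1-e^{-s})\,\mathbb E\nabla_lU(S_s)$. By (3) and Lemma 4.1,
$$
\iint w_l\,da\,ds\le G_l(\mathbf X),\qquad \iint w\,da\,ds\le\int s\,(-m'(s))\,ds\le D .
$$
Use $x\log(1/x)\le x\log(q/D)+D/q$ with $x=1-e^{-s}$ to obtain
$$
(1-e^{-s})\log(3/\sqrt\lambda)\le 2s\log(eq/D)+D/q .
$$
The measure $-m'(s)\,ds$ has mass at most $q$. Hence $F=\iint f^*_{s,a}\,da\,ds$ satisfies, by (6),
$$
\mathbb E|\widehat H-F|\le CD\,\frac{\log(eq/D)}{\log(1/\delta)} .
$$

**Step 3: Removal of the other responses.** Let $F^{(l)}$ arise from $F$ by resampling $t_l$. The function $f^*_{s,a}$ depends on $t_l$ only if $w_l>\eta$. By Minkowski's inequality,
$$
\|F-F^{(l)}\|_2\le\iint 1_{\{w_l>\eta\}}\sqrt{2w_l}\le\sqrt{2/\eta}\iint w_l .
$$
The Efron–Stein inequality, conditionally on $t_J=(t_l)_{l\in J}$, now gives
$$
\mathbb E\big(F-\mathbb E[F\mid t_J]\big)^2\le\frac1\eta\sum_{l\notin J}\Big(\iint w_l\Big)^2\le\frac{\delta D\cdot D}\eta=\sqrt\delta\,D^2 .
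$$
Together with Step 2 and Lemma 4.1(a), this proves
$$
\mathbb E\big|H_\sigma(\mathbf X)-\mathbb E[H_\sigma(\mathbf X)\mid t_J]\big|\le2\sqrt D+CD\,\frac{\log(eq/D)}{\log(1/\delta)} . \tag{7}
$$
The same bound holds with $\emptyset$ in place of $\mathbf X$.

**Step 4: Conclusion.** If $J$ is empty, then $q=\sum_lG_l(\emptyset)\le q\delta D$. Thus $D^{-1/2}\le\sqrt\delta$, and (i) follows from (5) and (7).

Part (ii) is trivial if $J$ contains all responses. Otherwise $\delta\ge q^{-2}$, because each response comes first with probability $1/q$ and so has $G_l(\emptyset)\ge1/q$. Since $D\log(eq/D)\le q$, the right side of (7) is then at most $Cq/\log(1/\delta)$.

Apply (4) with $y=\mathbb E[H_\sigma(\emptyset)\mid t_J]\ge hq$ and $y'=\mathbb E[H_\sigma(\mathbf X)\mid t_J]$. This approximates $T_\sigma$ with the required error by a function of $t_J$. Now $t_J$ is determined by the positions of $J$ and the order statistics of the times, and the latter are independent of $\sigma$. Averaging over them yields $g$. ∎

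*Proof of (1).* The function $t\mapsto\mathbb E[\widehat H\mid t_l=t]$ has derivative $e^t\,\mathbb E\nabla_lU(S_t)\ge0$. Comparing its values at two independent exponential times gives
$$
\mathbb E|\widehat H-\mathbb E\widehat H|\ge\int(1-e^{-s})\,\mathbb E\nabla_lU(S_s)\,ds .
$$
As $\nabla_lU\le q$, at least half of the integral in Lemma 4.1(c) comes from $s\ge G_l(\mathbf X)/(2q)$. There $1-e^{-s}\ge G_l(\mathbf X)/(4q)$. Lemma 4.1(a) completes the proof. ∎

*Proof of Proposition 2.3.* Let $V_1,\dots,V_n,W_1,\dots,W_n$ be independent and uniform on $[0,1)$. Interleave the binary digits of the $V_j$ into a number $R$, and those of the $W_j$ into the predictor $X$. Given these variables, draw $2^b$ independent vectors, called tribes, each uniform on
$$
\{z\in[0,1)^b: z_1+\dots+z_b=R \bmod 1\}.
$$
The responses are the $V_j$, the $W_j$ and the $M=b2^b$ members of the tribes. We take $n$ large in terms of $b$.

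A set of tribe members determines $R$ if it contains a whole tribe. Otherwise it is independent of all the $V_j$ and $W_j$. In this proof, order the responses by independent uniform times on $[0,1]$. Let $\tau$ be the first time at which a tribe is complete, and let $N$ count the $V_j$ arriving before $\tau$. Then
$$
H_\sigma(X)\in[N,N+M],\qquad H_\sigma(\emptyset)=n+H_\sigma(X)\ge q/3 .
$$
Hence $\mathbb E|T_\sigma-(1+\tau)^{-1}|\to0$ as $n\to\infty$.

By symmetry and Lemma 4.1(c), tribe members have influences at most $q/M$. The other responses have influences at most $1+M\le q/M$. Since $2q/M\le2^{-b}D$, the set $J_{2^{-b}}$ is empty.

Let $g$ depend on the positions of a set $J$ with $|J|\le2^{b-1}$. Choose $2^{b-1}$ tribes disjoint from $J$. Then $\tau=\tau'\wedge\tau''$, where $\tau'$ refers to the chosen tribes and $\tau''$ to the others. Both have survival function $(1-x^b)^{2^{b-1}}$. Each therefore exceeds $\frac12$ with probability at least $\frac12$, and is at most $\frac12-\frac1{4b}$ with probability at least $\frac15$.

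Exchange the times of the chosen tribe members with those of equally many $W_j$ outside $J$. The resulting order $\tilde\sigma$ is uniform, the positions of $J$ are unchanged, and $\tau'$ is replaced by an independent copy. With probability at least $\frac1{20}$, we have $\tau>\frac12$ and $\tilde\tau\le\frac12-\frac1{4b}$. So, for large $n$,
$$
2\,\mathbb E|T_\sigma-g|\ge\mathbb E|T_\sigma-T_{\tilde\sigma}|\ge c/b. \qquad ∎
$$

## 5 Proofs from Section 3

### 5.1 Proof of Theorem 3.1

Let $\mathbf X'$ be a subvector of $\mathbf X$, and let $Z$ be a component of $(\mathbf X,\mathbf Y)$. We show that
$$
\overline H(\mathbf X')-\overline H((\mathbf X',Z))\le Cq^{2/3}(\log q)^{1/3}. \tag{8}
$$
Define $U$ and $m$ using $\mathbf X'$. Fix $S$ and put $\mathbf W=(\mathbf X',\mathbf Y_S)$. Since the margins are continuous, adding $Z$ lowers $U(S)$ by
$$
\Delta(S)=6\sum_{j\notin S}\int E\operatorname{Var}\big(P(Y_j\ge y\mid \mathbf W,Z)\mid \mathbf W\big)\,dP^{Y_j}(y), \tag{9}
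$$
where $E$ refers to the law of the data. We may assume that $Z$ is not part of $\mathbf W$. We work under the conditional law given $\mathbf W=\mathbf w$.

**Step 1: Discretization of $Z$.** By the distributional transform, $Z=F^{-1}(V)$ with $V$ uniform and $F$ the conditional distribution function of $Z$. We claim that $g(v)=P(Y_j\ge y\mid V=v)$ satisfies
$$
\int\min(v,1-v)\,|dg(v)|\le4. \tag{10}
$$
This is clear under (M), and also if $Z=Y_j$.

Under (L), write $g\circ F=f_1/f$, where $f$ is the density of $Z$ and $f_1\le f$ is its subdensity on $\{Y_j\ge y\}$. Both are log-concave by Prékopa's theorem, hence unimodal. Thus
$$
\int f\,|d(f_1/f)|\le\int|df_1|+\int|df|\le4\sup f .
$$
For a log-concave density, $f\circ F^{-1}$ is concave [8]. So $f(F^{-1}(v))\ge\min(v,1-v)\sup f$, which proves (10).

For $0<\eta\le\frac12$, cut $(0,1)$ at $\frac12$, at the points $\eta(1+\eta)^i<\frac12$ with $i\ge0$, and at their mirror images. This gives $K\le C\eta^{-1}\log(1/\eta)$ intervals. The two outer ones have length $\eta$. Every other interval $I$ has length at most $\eta\inf_{v\in I}\min(v,1-v)$.

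Let $\Pi$ be the conditional expectation given the interval containing $V$. It is a projection of rank $K$. Let $\phi_{j,y}$ be the centered indicator of $\{Y_j\ge y\}$. By (10),
$$
\operatorname{Var}g(V)=\|\Pi\phi_{j,y}\|^2+\|g(V)-\Pi g(V)\|^2\le\|\Pi\phi_{j,y}\|^2+6\eta .
$$

**Step 2: Comparison with the gain from a response.** Put $\Gamma=\sum_j\int\phi_{j,y}\otimes\phi_{j,y}\,dP^{Y_j}(y)$. Then $\operatorname{tr}(\Pi\Gamma)\le\sqrt K\,\|\Gamma\|_{\rm HS}$, and Cauchy–Schwarz gives
$$
\|\Gamma\|_{\rm HS}^2=\sum_{j,l}\iint\langle\phi_{j,y},\phi_{l,y'}\rangle^2\,dP^{Y_j}(y)\,dP^{Y_l}(y')\le\sum_{j,l}\int\operatorname{Var}\big(E[\phi_{j,y}\mid Y_l]\big)\,dP^{Y_j}(y).
$$
By (9) with $Y_l$ in place of $Z$, the average of the right side over $\mathbf w$ is $\frac16\sum_l\nabla_lU(S)$. Hence
$$
\Delta(S)\le36\eta\,(q-|S|)+\Big(6K\sum_l\nabla_lU(S)\Big)^{1/2}.
$$

**Step 3: Integration.** Lemma 4.1(b) gives $\int_i^{i+1}\sqrt{-m'}\le\sqrt{m(i)}\le\sqrt q\,e^{-i/2}$. By (3), the left side of (8) is therefore
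$$
\int\mathbb E\Delta(S_s)\,ds\le36\eta q+C\sqrt{Kq}.
$$
The choice $\eta=\frac12(\log q/q)^{1/3}$ proves (8).

Taking $Z=Y_l$ bounds the influences. Adding the $p$ predictors one at a time bounds $\overline T\le(D-\overline H(\mathbf X))/(hq)$. The concentration bound is trivial if $h\le1/\log q$ or $q$ is bounded. Otherwise it follows from Theorem 2.1(i) with $\delta=q^{-1/4}$. ∎

### 5.2 Proof of Theorem 3.2

We prove, for every $\mathbf X$ including the empty one,
$$
\operatorname{Var}H_\sigma(\mathbf X)\le CD\log^3q,\qquad D-\overline H(\mathbf X)\le Cp^{3/4}D^{1/4}\log^{3/2}q. \tag{11}
$$
The first assertion of the theorem then follows from (5). The second follows from Chebyshev's inequality and
$$
\overline T\le\frac{2(D-\overline H(\mathbf X))}D+\mathbb P\big(H_\sigma(\emptyset)<D/2\big).
$$

Center all variables, standardize the responses, and regard them as vectors in $L^2$. Let $r_j(S)$ be the residual of $Y_j$ after projection onto the span of $(\mathbf X,\mathbf Y_S)$, and let $d_j(S)=\|r_j(S)\|$. By (2), $u_j=\psi(d_j)$. Put
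$$
U^\circ=\sum_j\big(\psi(d_j)-\psi(1/q)\big)_+ .
$$
We use the $O(\log q)$ time windows $[\tau,2\tau]$ with $\tau=2^k/q\le q$ and $k\ge0$. Replacing $\widehat H$ by the integral of $U^\circ(S_s)$ over these windows changes it by at most
$$
1+\sum_j(t_j-q)_++\frac2q\sum_jt_j,
$$
which has bounded $L^2$-norm.

Fix a window. Put $a_j=d_j(S_{\tau/2})$ and $e_j=r_j(S_{\tau/2})/a_j$, with $e_j=0$ if $a_j=0$. Further, put
$$
\beta=1-e^{-\tau/2},\qquad \Lambda=100\beta^{-1}\log q .
$$

**Step 1: A spectral bound.** With probability at least $1-q^{-9}$,
$$
\sum_j\langle e_j,v\rangle^2\le\Lambda\|v\|^2\quad\text{for all }v\perp(\mathbf X,\mathbf Y_{S_\tau}). \tag{12}
$$
To see this, condition on $S_{\tau/2}$. For $j\notin S_{\tau/2}$, the indicators $\chi_j=1_{\{j\in S_\tau\}}$ are independent with mean $\beta$. On the span of the $e_j$, put
$$
M=\sum_je_je_j^\top,\qquad b_j=(M+\Lambda)^{-1/2}e_j,\qquad B_j=(1-\chi_j/\beta)\,b_jb_j^\top .
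$$
These matrices are independent and centered. Both $\lambda_{\max}(B_j)$ and $\|\sum_j\mathbb EB_j^2\|$ are at most $\kappa=1/(\beta\Lambda)$. The matrix Bernstein inequality [20, Theorem 1.4] gives
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_jB_j\Big)\ge\tfrac12\Big)\le q\exp\Big(-\frac{1/8}{\kappa+\kappa/6}\Big)\le q^{-9}.
$$
Outside this event, project $v$ onto the span of the $e_j$ and evaluate $\sum_jB_j$ at $(M+\Lambda)^{1/2}v$. As $\chi_j\langle e_j,v\rangle=0$, we get $v^\top Mv\le\frac12(v^\top Mv+\Lambda\|v\|^2)$. This is (12).

**Step 2: The effect of further variables.** Let $s\in[\tau,2\tau]$. Write $d_j=d_j(S_s)$ and $n_j=r_j(S_s)/d_j$, with $n_j=0$ if $d_j=0$. Put
$$
A=\{j:d_j>1/q\},\qquad Q_s=\sum_{j\in A}\sum_la_j^2\langle n_j,n_l\rangle^2 .
$$
Conditioning on $p$ further variables removes a subspace of dimension at most $p$, orthogonal to $(\mathbf X,\mathbf Y_{S_s})$. Let $\Pi$ be the projection onto it, and let $c_j=\|\Pi n_j\|$. Then $d_j$ becomes $d_j(1-c_j^2)^{1/2}\ge d_j(1-c_j^2)$. Also $d_jc_j=\|\Pi Y_j\|=a_j\|\Pi e_j\|$. On the event (12), $U^\circ$ therefore drops by
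$$
\Delta\le2\sum_{j\in A}d_jc_j^2=2\sum_{j\in A}\|\Pi e_j\|\,a_jc_j\le2\Big(p\Lambda\sum_{j\in A}a_j^2c_j^2\Big)^{1/2}.
$$
For the single variable $Y_l$ we have $c_j=|\langle n_j,n_l\rangle|$. In general, since $a_l\le1$,
$$
\sum_{j\in A}a_j^2c_j^2\le\sqrt p\,\Big\|\sum_{j\in A}a_j^2n_jn_j^\top\Big\|_{\rm HS}\le\sqrt{pQ_s}.
$$
On the event (12), we conclude that
$$
\sum_l\big(\nabla_lU^\circ(S_s)\big)^2\le4\Lambda Q_s,\qquad \Delta\le2p^{3/4}\Lambda^{1/2}Q_s^{1/4}. \tag{13}
$$

**Step 3: A logarithmic potential.** Condition on $S_{\tau/2}$ and consider
$$
\Phi(S)=\sum_ja_j^2\log_+\big(eq^2d_j(S)^2\big).
$$
Adding $Y_l$ multiplies $d_j^2$ by $1-\langle n_j,n_l\rangle^2$. For $j\in A$, the logarithm exceeds $1$, so it drops by at least $\langle n_j,n_l\rangle^2$. Thus $\sum_l\nabla_l\Phi(S_s)\ge Q_s$. Since $0\le\Phi\le(1+2\log q)\sum_ja_j^2$, the conditional form of (3) gives
$$
\int_\tau^{2\tau}\mathbb EQ_s\,ds\le C\,m(\tau/2)\log q. \tag{14}
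$$

**Step 4: Summation over the windows.** Put $\mu_\tau=\tau(\tau+2)^2m(\tau/2)$. Comparing $\mu_\tau$ with an integral over $[\tau/4,\tau/2]$ gives
$$
\sum_\tau\mu_\tau\le C\int(1+s)^2m(s)\,ds\le CD .
$$
The last step is Chebyshev's association inequality for the exponential law, as $e^sm(s)$ is nonincreasing.

The Efron–Stein inequality, (13) and $1-e^{-s}\le4\beta$ yield
$$
\operatorname{Var}U^\circ(S_s)\le(1-e^{-s})\sum_l\mathbb E\big(\nabla_lU^\circ(S_s)\big)^2\le C\log q\;\mathbb EQ_s+q^{-6}.
$$
By (14), the integral of $U^\circ(S_s)$ over one window has standard deviation at most $C\mu_\tau^{1/2}\log q+q^{-2}$. Summing with Cauchy–Schwarz, and using Lemma 4.1(a), proves the first bound in (11).

For the second bound, run Steps 1–3 with the empty predictor vector, and let the $p$ predictors be the further variables in Step 2. By (13), (14), Hölder's inequality and $1/\beta\le1+2/\tau$,
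$$
\int_\tau^{2\tau}\mathbb E\Delta\,ds\le C(p\log q)^{3/4}\mu_\tau^{1/4}+q^{-7}.
$$
Finally, $\sum_\tau\mu_\tau^{1/4}\le CD^{1/4}\log^{3/4}q$. ∎

### 5.3 Proof of Theorem 3.3

For (i), take independent standard normal responses and $X_i=Y_{2i-1}+2Y_{2i}$ for $i\le q/2$. Then $H_\sigma(\emptyset)=q$. Each pair contributes $\psi(2/\sqrt5)$ or $\psi(1/\sqrt5)$ to $H_\sigma(\mathbf X)$, according to which member comes first. These choices are independent and fair, which proves (i).

For (ii), we build $L$ groups of $n$ responses. When a group lacks just one linear equation, its next response has a residual of order $n^{-1/2}$. We couple the groups so that one predictor supplies the missing equation, whichever group needs it next.

**Step 1: A random covariance structure.** Let $L$ be large, $\gamma=10(1+\log L)^2$ and $n=\lceil20\gamma L\rceil$. Draw $M_1,\dots,M_L$ independently and uniformly from $\{L+1,\dots,L+n\}$. Then draw independent vectors
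$$
v_{i\ell}\sim N(0,I_i/L)\quad(1\le i\le L,\ 0\le\ell\le L),\qquad g_{\ell k}\sim N(0,I_{M_\ell})\quad(1\le\ell\le L,\ 1\le k\le n).
$$
We call these choices the design.

Consider points $\omega=(\zeta_1,\dots,\zeta_L,\eta_1,\dots,\eta_L)$ with $\zeta_i\in\mathbb R^i$ and $\eta_\ell\in\mathbb R^{M_\ell-L}$. Define
$$
\theta_\ell=\big(\langle v_{1\ell},\zeta_1\rangle,\dots,\langle v_{L\ell},\zeta_L\rangle,\eta_\ell\big),\qquad Y_{\ell k}=\langle g_{\ell k},\theta_\ell\rangle,\qquad X_\varepsilon=\sum_{i=1}^L\varepsilon^i\langle v_{i0},\zeta_i\rangle .
$$
For a fixed design and standard normal $\omega$, these linear forms are jointly normal. Their $L^2$-norms are their Euclidean norms.

Fix a response $Y$, say in group $1$. Let $S$ be the set of its predecessors, of which $k_\ell$ lie in group $\ell$. With probability at least $c$, we have $n/8\le k_\ell\le n/2$ for all $\ell$. To see this, use uniform arrival times, let the time of $Y$ lie in $[\frac14,\frac13]$, and apply Hoeffding's inequality. Fix such an $S$. In Steps 2–4, probabilities and expectations refer to the design.

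**Step 2: A favorable configuration.** Put $b_\ell=M_\ell-k_\ell$. This is uniform on $n$ consecutive integers, which include all integers in $[1,L+n/2]$.

Let $r\ge0$ be the least integer such that at most $r$ of $b_2,\dots,b_L$ are at most $r$. Then $r\le L-1$, and for $0\le i<r$ at least $i+1$ of these numbers are at most $i$. Hence exactly $r$ of them are at most $r$. Call the corresponding groups *solved*.

Condition on $r$ and on the set of solved groups. The other $b_\ell$ with $\ell\ge2$ are then independent, each uniform on at least $n/2$ consecutive integers starting at $r+1$. The probability that, for some $j\ge1$, at least $j$ of them lie below $r+\gamma j$ is at most
$$
\sum_{j\ge1}\binom Lj\Big(\frac{2\gamma j}n\Big)^j\le\sum_{j\ge1}(e/10)^j<\frac12 .
$$
Given $b_2,\dots,b_L$, the event $b_1=r+1$ has probability $1/n$. So with probability at least $1/(2n)$, the $L'=L-r$ unsolved groups can be labelled $1,\dots,L'$, with group $1$ unchanged, such that
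$$
b_1=r+1,\qquad b_j\ge r+\gamma(j-1)\quad(2\le j\le L'). \tag{15}
$$
Fix $M_1,\dots,M_L$ satisfying (15).

**Step 3: With the predictor, $Y$ is determined.** Suppose that $\mathbf Y_S$ and $\zeta_1,\dots,\zeta_i$ are known. A group with $b_\ell\le i$ provides at least $M_\ell-i$ generic equations for the remaining $M_\ell-i$ coordinates of $\theta_\ell$. So $\theta_\ell$ is known. Any $i+1$ known groups provide $i+1$ generic linear forms of $\zeta_{i+1}$ and determine it.

By induction, $\mathbf Y_S$ almost surely determines $\zeta_1,\dots,\zeta_r$ and the $r$ solved groups. The one additional form $\langle v_{r+1,0},\zeta_{r+1}\rangle$ then determines $\zeta_{r+1}$, hence $\theta_1$, hence $Y$. This form is the limit of
$$
\varepsilon^{-r-1}\Big(X_\varepsilon-\sum_{i\le r}\varepsilon^i\langle v_{i0},\zeta_i\rangle\Big)\in\operatorname{span}(X_\varepsilon,\mathbf Y_S)
$$
as $\varepsilon\to0$. Therefore $\xi(Y,(X_\varepsilon,\mathbf Y_S))\to1$.

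**Step 4: Without the predictor, a residual remains.** We construct a short vector $\omega$ at which all forms in $\mathbf Y_S$ vanish but $Y$ is large.

We use the following consequence of the inverse Wishart mean. Let $B$ be a standard Gaussian $k\times N$ matrix with $N\ge k+2$, and let $y$ be independent of $B$. Then the minimum-norm solution of $Bz=y$ has a rotation invariant law, and
$$
\mathbb E\|z\|^2=\frac{\mathbb E\|y\|^2}{N-k-1}. \tag{16}
$$

Set $\zeta_1=\dots=\zeta_r=0$, and set $\eta_\ell=0$ for solved $\ell$. For $1\le i\le L'$, we will choose $z_i=\zeta_{r+i}$ in the $i$-dimensional space orthogonal to all $v_{r+i,\ell}$ with $\ell$ solved. Then all solved groups vanish at $\omega$.

Let $\tilde v_{ij}$ be the projection of $v_{r+i,j}$ onto this space. Given the vectors of the solved groups, the $\tilde v_{ij}$ are independent $N(0,I_i/L)$ in orthonormal coordinates. Condition on $\|\tilde v_{i1}\|^2\ge1/L$ for all $i\le\min(4,L')$. This event has probability at least $c$.

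We proceed in rounds $j=1,\dots,L'$. Round $j$ first chooses $x_j\in\mathbb R^{M_j-r}$ such that $\theta_j=(0,x_j)$ solves the $k_j$ homogeneous equations of group $j$.

- For $j=1$, the solutions form a uniformly distributed line. Choose $x_1$ on it with $\|x_1\|^2=M_1-r=k_1+1$ and a random sign. All entries of $x_1$ are called *free*.
- For $j\ge2$, prescribe $x_j(i)=\langle\tilde v_{ij},z_i\rangle$ for $i\le\min(4(j-1),L')$. The remaining $N_j$ entries are called *free*. Choose them as the minimum-norm solution.

The round ends by choosing $z_i$, for $4(j-1)<i\le\min(4j,L')$, as the minimum-norm solution of
$$
\langle\tilde v_{ij'},z_i\rangle=x_{j'}(i),\qquad j'=1,\dots,j. \tag{17}
$$
Let $\eta_j$ consist of the last $M_j-L$ entries of $x_j$, which are free. After the last round, $\theta_j(\omega)=(0,x_j)$ for every unsolved $j$. Thus $\mathbf Y_S$ vanishes at $\omega$.

In each of these linear systems, the coefficient matrix has not been used before, so it is independent of the right side. Let $\alpha_j$ be the second moment of a free entry of $x_j$, and put $A_j=\alpha_1+\dots+\alpha_j$. We have $\alpha_1=1$. All right sides in (17) are free entries, so a vector $z_i$ chosen in round $j$ satisfies
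$$
\mathbb E\|z_i\|^2\le LA_j/j. \tag{18}
$$
For $j=1$ this follows from the conditioning. For $j\ge2$ it follows from (16) and $i-j-1\ge j$.

By (18), the second moments of the prescribed entries of $x_j$ sum to at most $4(1+\log L)A_{j-1}$. By (15), $N_j-k_j-1\ge\gamma(j-1)/2$. So (16) gives
$$
\alpha_j\le\frac{k_j}{N_j}\cdot\frac{4(1+\log L)A_{j-1}}{N_j-k_j-1}\le\frac{8(1+\log L)}{\gamma(j-1)}\,A_{j-1}.
$$
It follows that $A_{L'}\le\exp(8(1+\log L)^2/\gamma)\le3$, and hence
$$
\mathbb E\|\omega\|^2\le12L(1+\log L)+3n\le4n .
$$

The vector $g_{1k}$ defining $Y$ was not used in the construction. So $Y(\omega)\sim N(0,k_1+1)$, and $Y(\omega)^2\ge n/8$ with probability at least $0.3$. The squared norm of the form $Y$ has mean at most $M_1\le2n$ before the conditioning, and at most $Cn$ after it. By Markov's inequality, with probability at least $0.1$,
$$
\frac{\operatorname{dist}(Y,\operatorname{span}\mathbf Y_S)}{\|Y\|}\ge\frac{|Y(\omega)|}{\|\omega\|\,\|Y\|}\ge\frac c{\sqrt n}.
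$$
In that case $1-\xi(Y,\mathbf Y_S)\ge c/\sqrt n$, by (2).

**Step 5: Conclusion.** By Steps 1–4, each of the $Ln$ responses gains at least $c/\sqrt n$ from $X_\varepsilon$ in the limit $\varepsilon\to0$, with probability at least $c/n$ over the order and the design. All gains are nonnegative. By Fatou's lemma, some design and some $\varepsilon>0$ satisfy
$$
\overline H(\emptyset)-\overline H(X_\varepsilon)\ge\frac{cL}{\sqrt n}\ge\frac{c\,q_0^{1/4}}{\log^{3/2}q_0},\qquad q_0=Ln .
$$

If $q/p$ is large, choose $L$ maximal with $q_0\le q/(2p)$. Take $p$ independent copies of this model and fill up to $q$ responses with independent normal variables. The gains add, $H_\sigma(\emptyset)\ge q/2$, and $\overline T\ge(D-\overline H(\mathbf X))/q$ gives the claim.

If $q/p$ is bounded, take independent responses and $X_i=Y_i$ for $i\le p$. Then $\overline T=p/q$, which suffices. ∎

## 6 Discussion

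For non-redundant responses, a random order affects $T$ essentially only through a bounded set of key responses. In the standard model classes considered here, no single variable has a substantial effect on a long, randomly ordered chain. Applied to a response, this shows that almost every order reproduces $\overline T$. Applied to a predictor, it shows that $\overline T$ is small. Values of $\overline T$ for different numbers of responses are therefore not directly comparable, and it is useful to report $D$ along with them.

Some questions remain open. The normal bounds leave a logarithmic gap, and we do not claim that the rates in Theorem 3.1 are optimal. We also have not studied the nearest neighbor estimator of [2] when $q$ grows with the sample size.
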